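\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{goal}[theorem]{Goal}
\numberwithin{equation}{section}
\newcommand{\Ran}{\mathcal R}
\newcommand{\Ker}{\mathcal N}

\title{The mixed majorization and factorization theorem\\ from a single inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bounded operators between Hilbert spaces with values in a product, Lissy characterized the range inclusion that is exact in one component and approximate in the other. We give a short, self-contained proof of his theorem. It rests on the observation that the mixed inclusion amounts to one ordinary majorization inequality on a suitable closed subspace. The proof uses only the uniform boundedness principle and elementary Hilbert space geometry. Douglas' theorem and its weak analogue, on which the original proof relies, come out as special cases.
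\end{abstract}

\section{Introduction}

This note gives a simpler proof of the mixed majorization and factorization theorem of Lissy \cite[Theorem 2.1]{Lissy}, restated in full as Theorem \ref{th:main}. That theorem combines Douglas' criterion for the inclusion of operator ranges \cite{Douglas} with the classical criterion for the inclusion of their closures.

The proof in \cite{Lissy}, which is the only one we know of, treats the exact and the approximate requirements one after the other, each with its own criterion. We treat them at once. Modulo the orthogonal complement of a certain subspace $K$, the mixed inclusion is an \emph{exact} inclusion. It therefore gives an inequality on $K$, from which both of Lissy's majorization conditions follow by substitution.

Such statements are of interest because of the duality between control and observation \cite{DR}. The mixed theorem has been applied to coupled heat equations in \cite[Section 3]{Lissy} and to a heat--wave cascade in \cite{DLM}. Only its operator-theoretic side is considered here.

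\subsection{The two classical theorems}

All spaces $H_i$ are Hilbert spaces over the same field, $\mathbb R$ or $\mathbb C$. We write $\Ran(T)$ and $\Ker(T)$ for the range and the kernel of $T$. The space of all linear maps from $E$ to $F$ is $\mathcal L(E,F)$, and the bounded ones form $\mathcal L_c(E,F)$. Throughout, $A\in\mathcal L_c(H_1,H_3)$ and $B\in\mathcal L_c(H_2,H_3)$.

Douglas' theorem \cite{Douglas} states that
\[
\Ran(A)\subset\Ran(B)
\iff \exists C>0,\ \|A^*\cdot\|\leqslant C\|B^*\cdot\|
\iff \exists D\in\mathcal L_c(H_2,H_1),\ A^*=DB^*,
\]
and its weak analogue \cite[Theorem 1.2]{Lissy} states that
\[
\Ran(A)\subset\overline{\Ran(B)}
\iff \Ker(B^*)\subset\Ker(A^*)
\iff \exists D\in\mathcal L(H_2,H_1),\ A^*=DB^*.
\]
Our proof uses neither result. We need only the relation $\Ker(T)^\perp=\overline{\Ran(T^*)}$ for bounded $T$, and the uniform boundedness principle in the following form \cite[Theorem 3.18]{Rudin}: a subset $S$ of a Hilbert space is bounded if $\sup_{s\in S}|\langle x,s\rangle|<\infty$ for every vector $x$.

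\subsection{The mixed problem}

From now on, $H_3$ is the Hilbert product $H_4\times H_5$. We write $Ax=(A_1x,A_2x)$ and $Bu=(B_1u,B_2u)$, so that
\[
A^*(y,z)=A_1^*y+A_2^*z,\qquad B^*(y,z)=B_1^*y+B_2^*z,\qquad (y,z)\in H_4\times H_5.
\]
The property studied in \cite{Lissy} is the following.

\begin{goal}\label{goal}
Given $x\in H_1$ and $\varepsilon>0$, solve $B_1u=A_1x$ with some $u\in H_2$ that also satisfies $\|A_2x-B_2u\|\leqslant\varepsilon$.
\end{goal}

\section{Main result}

Let $\Pi$ be the orthogonal projection of $H_2$ onto $\Ker(B_1)$.

\begin{theorem}[Lissy]\label{th:main}
For bounded operators $A:H_1\to H_4\times H_5$ and $B:H_2\to H_4\times H_5$ between Hilbert spaces, the three properties below are equivalent.
\begin{itemize}
\item[(i)] (mixed inclusion) Goal \ref{goal} can be achieved for all $x\in H_1$ and $\varepsilon>0$.
\item[(ii)] (mixed majorization) Both of the following hold:
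\begin{itemize}
\item[(a)] for some $C>0$, one has $\|A_1^*y\|\leqslant C\|B_1^*y\|$ for all $y\in H_4$;
\item[(b)] if $z\in H_5$ and a sequence $(y_n)$ in $H_4$ satisfy $B_1^*y_n\to B_2^*z$, then $A_1^*y_n\to A_2^*z$.
\end{itemize}
\item[(iii)] (mixed factorization) There are $D_1\in\mathcal L_c(H_2,H_1)$ and a possibly unbounded $D_2\in\mathcal L(\Ker(B_1),H_1)$ with $A_1^*=D_1B_1^*$ and $A_2^*=(D_1+D_2\Pi)B_2^*$.
\end{itemize}
\end{theorem}

\begin{remark}
The case $H_5=\{0\}$ is Douglas' theorem, and the case $H_4=\{0\}$ is its weak analogue. The argument below thus proves these two results as well.
\end{remark}

\begin{proof}
Set $K=\Ker(\Pi B^*)$. Since $\Ker(\Pi)=\overline{\Ran(B_1^*)}$ and $K^\perp=\overline{\Ran(B\Pi)}$, we have
\begin{equation}\label{K}
K=\bigl\{(y,z):B_2^*z\in\overline{\Ran(B_1^*)}\bigr\},\qquad
K^\perp=\{0\}\times\overline{B_2(\Ker(B_1))}.
\end{equation}
The solutions of $B_1u=A_1x$, if there are any, form a coset of $\Ker(B_1)$. So (i) says exactly that
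\begin{equation}\label{incl}
\text{for each $x\in H_1$, there is $u\in H_2$ with } Ax-Bu\in K^\perp.
\end{equation}

\emph{(i) implies (ii).} For $x,u$ as in \eqref{incl} and all $w\in K$, we have
\[
|\langle x,A^*w\rangle|=|\langle u,B^*w\rangle|\leqslant\|u\|\,\|B^*w\|.
\]
By uniform boundedness, the set $\{A^*w: w\in K,\ \|B^*w\|\leqslant1\}$ is bounded by some $C>0$. Applying this to $w/t$ for every $t>\|B^*w\|$ gives
\begin{equation}\label{ineq}
\|A^*w\|\leqslant C\|B^*w\|\qquad\text{for all } w\in K.
\end{equation}
Take $w=(y,0)$ to get (a), and $w=(y_n,-z)$ to get (b). These vectors lie in $K$ by \eqref{K}.

\medskip

\emph{(ii) implies (iii).} By (a), the map $B_1^*y\mapsto A_1^*y$ is well defined, linear and bounded. Extend it by continuity, and by zero on $\Ran(B_1^*)^\perp$, to $D_1\in\mathcal L_c(H_2,H_1)$. Then $A_1^*=D_1B_1^*$. If $(y,z)\in K$, write $B_2^*z=\lim B_1^*y_n$; by (b),
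\[
A_2^*z=\lim A_1^*y_n=\lim D_1B_1^*y_n=D_1B_2^*z.
\]
Hence $A^*-D_1B^*$ vanishes on $K=\Ker(\Pi B^*)$, so $\Pi B^*w\mapsto(A^*-D_1B^*)w$ is a well-defined linear map on $\Ran(\Pi B^*)$. Let $D_2$ be any linear extension of it to $\Ker(B_1)$. Taking $w=(0,z)$, with $z\in H_5$ arbitrary, gives $A_2^*=(D_1+D_2\Pi)B_2^*$.

\medskip

\emph{(iii) implies (i).} If $w=(y,z)\in K$, then $\Pi B_2^*z=0$, so $A^*w=D_1B^*w$. Thus $\langle Ax-BD_1^*x,w\rangle=0$ for every $x\in H_1$, which is \eqref{incl} with $u=D_1^*x$.
\end{proof}

The proof of the theorem is complete, and it does not depend on anything below. It also provides a fourth equivalent property, which is not stated in \cite{Lissy}.

\begin{proposition}\label{single}
In the setting of Theorem \ref{th:main}, properties (i)--(iii) hold if and only if \eqref{ineq} holds for some $C>0$.
\end{proposition}

\begin{proof}
We deduced \eqref{ineq} from (i), and (ii) from \eqref{ineq} alone.
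\end{proof}

This criterion explains the sufficient conditions found in \cite{Lissy}. Put
\[
K_0=(H_4\times\{0\})+\Ker(B^*)=\{(y,z):B_2^*z\in\Ran(B_1^*)\}\subset K.
\]

\begin{proposition}[{\cite[Proposition 2.4]{Lissy}}]\label{suff}
If $K=K_0$, if condition (a) holds and if $\Ker(B^*)\subset\Ker(A^*)$, then (i) holds.
\end{proposition}

\begin{proof}
By (a), the inequality in \eqref{ineq} is true on $H_4\times\{0\}$. Adding an element of $\Ker(B^*)$ to $w$ changes neither side, so it is true on $K_0=K$. Now apply Proposition \ref{single}.
\end{proof}

\section{An example: the role of the subspace $K$}

In Proposition \ref{single}, one can replace $K$ neither by $H_3$ nor by $K_0$. To see this, let $T$ be the selfadjoint operator on $\ell^2$ defined on the standard basis by $Te_n=e_n/n$, $n\geqslant1$. It is injective and has dense range, and $v=\sum_n e_n/n$ is not in its range.

First, take $H_1=H_2=H_4=H_5=\ell^2$, with $Ax=(0,x)$ and $Bu=(0,Tu)$. Then (i) holds because $\Ran(T)$ is dense. The vectors $w=(0,e_n)$ show that no inequality $\|A^*w\|\leqslant C\|B^*w\|$ holds on all of $H_3$.

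Second, we adapt \cite[Proposition 2.3]{Lissy}. Let $H_2=H_4=\ell^2$, let $H_1=H_5$ be the scalar field, and put $Ax=(0,x)$ and $Bu=(Tu,\langle u,v\rangle)$, the inner product being linear in its first argument. Here $B^*(y,z)=Ty+zv$, so $K_0=H_4\times\{0\}$. Since $A^*$ vanishes on $K_0$, the inequality holds there. Yet (i) fails for $x=1$ and $\varepsilon<1$, because $B_1u=0$ forces $u=0$.

\section{Further results and comments}

\paragraph{Comparison with the original proof.} The proof in \cite{Lissy} invokes Douglas' theorem twice to write $A_1=B_1C_1$, once from a range inclusion and once from a majorization. Each time, it then applies a part of the weak theorem to the auxiliary operators $A_2-B_2C_1$ and $B_2|_{\Ker(B_1)}$. A separate argument derives (b) from the factorization. In our proof, the bounded factor is built once, (b) is obtained by substitution in \eqref{ineq}, and neither classical theorem has to be proved first.

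\paragraph{Borrowed ideas.} The space $\overline{B_2(\Ker(B_1))}$, the description of its orthogonal complement, and the limit computation in our second implication all occur in \cite{Lissy}. The construction of $D_1$ is the one in \cite{Douglas}, and that of $D_2$ is the usual algebraic factorization, recalled in \cite[Theorem 1.2]{Lissy}. Deriving a majorization from an exact inclusion by uniform boundedness is also a standard device. Our contribution is to read (i) as the exact inclusion \eqref{incl} for the full operators $A$ and $B$, and to organize the proof around \eqref{ineq}.

\paragraph{The mixed property as a case of Douglas' theorem.} Let $P$ be the orthogonal projection of $H_3$ onto $K$. Then \eqref{incl} reads $\Ran(PA)\subset\Ran(PB)$, and \eqref{ineq} is Douglas' majorization for the pair $(PA,PB)$. The identity $A^*=D_1B^*$ on $K$ is the corresponding factorization $PA=PBD_1^*$.

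\paragraph{Condition (a) is redundant.} If (a) fails, there are $y_n\in H_4$ with $\|A_1^*y_n\|=1$ and $B_1^*y_n\to0$, which contradicts (b) with $z=0$. So Theorem \ref{th:main} remains true when (ii) is reduced to (b).

\end{document}
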